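# A Determinantal Proof of the Optimality and Convergence Theorems for Manifold-Regularized Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the three theorems of Zhang and Zhao on low-rank approximation with manifold regularization. The closed-form solution is globally optimal. Its product matrix is unique under a spectral gap. With that gap, a nondegenerate start, and exact linear solves, the alternating iteration converges to this matrix. All three facts follow from the Cauchy-Binet formula. The squared maximal minors of the left factor, taken in an eigenvector basis, are weights of sum one. The objective value and the squared subspace error are averages with these weights, and an iteration only multiplies each weight by a fixed number and renormalizes. Neither the Eckart-Young theorem nor the convergence theory of subspace iteration is used.

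**Index Terms**—Matrix factorization, graph regularization, alternating iteration, Cauchy-Binet formula

## 1 Introduction

Low-rank factorization represents a data matrix $A\in\mathcal R^{m\times n}$ by a few basis vectors and their coefficients. To make the coefficients respect a graph or manifold behind the data, Zhang and Zhao [12] proposed the model

$$\min_{U^TU=I_r,\;Y}\ \|A-UY\|_F^2+\lambda\operatorname{tr}(Y\Phi Y^T), \tag{1}$$

where $1\le r\le m$, $\lambda\ge0$, and $\Phi$ is symmetric positive semidefinite. The feasible products $X=UY$ are exactly the matrices of rank at most $r$, so (1) is equivalent to

$$\min_{\operatorname{rank}(X)\le r}\ f(X),\qquad f(X)=\|A-X\|_F^2+\lambda\operatorname{tr}(X\Phi X^T). \tag{2}$$

Theorems 1 and 2 of [12] solve this problem in closed form. Theorem 3 of [12] states that an alternating iteration converges to the solution, given a spectral gap and a nondegenerate start.

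The original analysis has two separate parts. The first transforms (2) by a matrix square root and quotes the Eckart-Young theorem [1] together with its uniqueness statement. The second follows the theory of subspace iteration [4]. It accumulates the normalizing matrices, eliminates them between two block equations, bounds a product involving inverses, and converts the bound to one on projectors. The link between alternating minimization and subspace iteration is also studied in [7], [11].

The shortest alternative we know combines two classical arguments. Optimality comes from Fan's trace inequality [2] and its equality case, both of which can be read from an identity of Reiß and Wahl [9, Lemma 2.6]. Convergence comes from Saad's argument [10, Chapter 5], which constructs a vector in the initial subspace above each dominant eigenvector and estimates its powers. This route is already brief, but it still needs one argument for optimality and an unrelated one for convergence.

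The goal of this paper is to obtain both from a single identity. For $r=1$, a Rayleigh quotient is a weighted average of eigenvalues, and a power step rescales the weights. Squared minors make the same reasoning work for every $r$. The resulting proof has the following advantages:

- Optimality and uniqueness reduce to the fact that an average cannot exceed its largest term. No trace inequality is needed.
- The normalizing matrices enter only through a scalar, which is determined by the weights having sum one. No block is inverted and no special basis of the iterated subspace is constructed.
- The subspace error and the objective value of every iterate are obtained exactly. Convergence is read off from these formulas.

Besides the spectral theorem, the only tool is the Cauchy-Binet formula. Its use here has classical precedents. The averaging identity (4) below is the moment map formula for the Grassmannian [3]. Kodama and Williams [6] use minors and this map to study the asymptotics of Toda flows. Passing to exterior powers to reduce a rank-$r$ problem to rank one is also an old device, recently applied to streaming PCA by Pham, Rinaldo, and Sarkar [8]. We claim none of these ideas. Our contribution is to combine them into one short proof of all the theorems of [12].

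Section 2 derives the closed-form solution. Section 3 solves the iteration explicitly, and Section 4 proves its convergence. Section 5 concludes the paper.

## 2 Closed-Form Solution of the Regularized Model

Let

$$\Psi=I+\lambda\Phi,\qquad W=A\Psi^{-1},\qquad \Upsilon=A\Psi^{-1}A^T,$$

and write $\|Z\|_\Psi^2=\operatorname{tr}(Z\Psi Z^T)$. This defines a norm because $\Psi$ is positive definite. Let $p_1,\dots,p_m$ be any orthonormal eigenvectors of $\Upsilon$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$, and put $\lambda_{m+1}=0$.

Throughout, $J$ runs over the $r$-element subsets of $\{1,\dots,m\}$, and $P_J$ is the matrix with columns $p_j$, $j\in J$. We set

$$J_0=\{1,\dots,r\},\qquad P=P_{J_0},\qquad X^*=PP^TW.$$

For an $m\times r$ matrix $U$ with $U^TU=I_r$, define the *weights*

$$w_J(U)=\det(P_J^TU)^2 .$$

The Cauchy-Binet formula [5, Section 0.8.7] states that $\det(E^TF)=\sum_J\det E_J\det F_J$ for $m\times r$ matrices $E$ and $F$, where the subscript selects the rows in $J$. Given any $M=\sum_j\mu_jp_jp_j^T$, apply it to $E=[p_1,\dots,p_m]^TU$ and $F=\operatorname{diag}(1+t\mu_j)E$:

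$$\det(I_r+tU^TMU)=\sum_Jw_J(U)\prod_{j\in J}(1+t\mu_j). \tag{3}$$

The constant and linear terms in $t$ give

$$\sum_Jw_J(U)=1,\qquad \operatorname{tr}(U^TMU)=\sum_Jw_J(U)\sum_{j\in J}\mu_j. \tag{4}$$

We use (4) for two choices of $M$. Completing the square in $Y$ gives

$$f(UY)=\|A\|_F^2-\operatorname{tr}(U^T\Upsilon U)+\|Y-U^TW\|_\Psi^2.$$

Hence, with $M=\Upsilon$ and $s_J=\sum_{j\in J}\lambda_j$,

$$f(UY)=\|A\|_F^2-\sum_Jw_J(U)\,s_J+\|Y-U^TW\|_\Psi^2. \tag{5}$$

With $M=PP^T$,

$$\|UU^T-PP^T\|_F^2=2r-2\operatorname{tr}(U^TPP^TU)=2\sum_Jw_J(U)\,|J\setminus J_0|. \tag{6}$$

The problem can now be solved by inspection. The largest of the sums $s_J$ is $s_{J_0}$. By (5), $f(UY)\ge\|A\|_F^2-s_{J_0}$, with equality exactly when $Y=U^TW$ and $w_J(U)=0$ for all $J$ with $s_J<s_{J_0}$. For orthogonal $Q$, the matrix $U=PQ$ has $w_{J_0}(U)=1$, so the bound is attained.

If $\lambda_r>\lambda_{r+1}$, then $s_J<s_{J_0}$ for every $J\ne J_0$. At any minimizer, the right side of (6) therefore vanishes, and $UY=UU^TW=X^*$.

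To recover the formulation in [12], let $B$ be the positive definite square root of $\Psi$. Expansion shows that $f(X)-\|XB-AB^{-1}\|_F^2$ does not depend on $X$. Moreover, $X\mapsto XB$ is a rank-preserving bijection, and $(AB^{-1})(AB^{-1})^T=\Upsilon$. This completes the proof of the following statement, which contains Theorems 1 and 2 of [12]. (Theorem 1 there prints $I+\Phi$ for $I+\lambda\Phi$.)

**Theorem 1.** *For every orthogonal $Q$ of order $r$, the pair $(PQ,\,Q^TP^TA\Psi^{-1})$ is a global minimizer of (1). A matrix $X$ solves (2) if and only if $XB$ is a best Frobenius-norm approximation to $AB^{-1}$ of rank at most $r$. If $\lambda_r>\lambda_{r+1}$, that is, if the $r$th and $(r+1)$th singular values of $AB^{-1}$ differ, then $X^*$ is the only solution of (2).*

## 3 Alternating Iteration in Closed Form

The iteration [12, (12)] starts from $U_0$ with $U_0^TU_0=I_r$ and computes, for $k\ge0$,

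$$Y_k=U_k^TW,\qquad AY_k^T=G_kD_kV_k^T,\qquad U_{k+1}=G_kV_k^T. \tag{7}$$

The middle equation is any thin SVD, with $G_k$ of size $m\times r$ and $V_k$ orthogonal of order $r$. As in the convergence analysis of [12], $Y_k$ is computed exactly. We write $X_k=U_kY_k=U_kU_k^TW$.

Substitution in (7) gives

$$U_{k+1}\,(V_kD_kV_k^T)=AY_k^T=\Upsilon U_k .$$

Multiply on the left by $P_J^T$ and take squared determinants. Since the columns of $P_J$ are eigenvectors of $\Upsilon$,

$$\det(D_k)^2\,w_J(U_{k+1})=\pi_J^2\,w_J(U_k),\qquad \pi_J=\prod_{j\in J}\lambda_j .$$

Thus $c_kw_J(U_k)=\pi_J^{2k}w_J(U_0)$ for a scalar $c_k$ independent of $J$. Summing over $J$ identifies $c_k$, because the weights have sum one. We obtain

$$w_J(U_k)=\frac{\pi_J^{2k}\,w_J(U_0)}{\sum_K\pi_K^{2k}\,w_K(U_0)}, \tag{8}$$

provided that $\pi_Kw_K(U_0)>0$ for at least one $r$-element set $K$. Here and below, $0^0=1$. Inserting (8) in (5) and (6) gives the exact objective value and subspace error at step $k$.

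## 4 Convergence Analysis

Assume that $\lambda_r>\lambda_{r+1}$ and that $P^TU_0$, the matrix called $C_1$ in [12], is invertible. Then $\pi_{J_0}w_{J_0}(U_0)>0$, so (8) applies.

Let $\rho=\lambda_{r+1}/\lambda_r<1$. Any $J\ne J_0$ arises from $J_0$ by one or more exchanges, each replacing an eigenvalue at least $\lambda_r$ with one at most $\lambda_{r+1}$. Hence $\pi_J\le\rho\,\pi_{J_0}$. Keeping only the term $K=J_0$ in the denominator of (8) gives

$$w_J(U_k)\le\rho^{2k}\,\frac{w_J(U_0)}{w_{J_0}(U_0)},\qquad J\ne J_0.$$

These are the only weights that contribute to (6). Therefore

$$\|U_kU_k^T-PP^T\|_F^2\le\frac{\rho^{2k}}{w_{J_0}(U_0)}\,\|U_0U_0^T-PP^T\|_F^2 .$$

Since $X_k-X^*=(U_kU_k^T-PP^T)W$, Theorem 3 of [12] follows, together with a rate.

**Theorem 2.** *If $\lambda_r>\lambda_{r+1}$ and $P^TU_0$ is invertible, then the sequence $X_k=U_kY_k$ generated by (7) converges to the unique solution $X^*$ of (2), and*

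$$\|X_k-X^*\|_F\le\left(\frac{\lambda_{r+1}}{\lambda_r}\right)^{k}\frac{\|U_0U_0^T-PP^T\|_F\,\|A\Psi^{-1}\|_2}{|\det(P^TU_0)|}.$$

The factor $\rho^k$ is the classical one. The constant has not been optimized and can be larger than that in the usual tangent bound.

The theorems of [12] are now all proved. Formula (8) also shows what each hypothesis of Theorem 2 does.

First, keep the gap and suppose that $\Upsilon U_0$ has rank $r$. Then some minor $\det(P_K^T\Upsilon U_0)=\pi_K\det(P_K^TU_0)$ is nonzero, so (8) applies. If $P^TU_0$ is singular, then $w_{J_0}(U_k)=0$ for all $k$. Every other set has $s_J\le s_{J_0}-(\lambda_r-\lambda_{r+1})$, and (5) keeps $f(X_k)$ at least $\lambda_r-\lambda_{r+1}$ above the minimum.

Second, drop the gap, but suppose that $\lambda_r>0$ and $P^TU_0$ is invertible. If $s_J<s_{J_0}$, one of the exchanges leading from $J_0$ to $J$ strictly lowers a positive eigenvalue, and none raises one. Hence $\pi_J<\pi_{J_0}$, and $w_J(U_k)\to0$ by (8). By (5), $f(X_k)$ tends to the minimum. We record these two conclusions.

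**Corollary 3.** *Consider the iteration (7).*

1. *If $\lambda_r>\lambda_{r+1}$ and $\Upsilon U_0$ has rank $r$, then $X_k\to X^*$ if and only if $P^TU_0$ is invertible.*
2. *If $\lambda_r>0$ and $P^TU_0$ is invertible, then $f(X_k)\to f(X^*)$, even when $\lambda_r=\lambda_{r+1}$.*

**Remark.** The algorithm listing in [12] stops after the $U$-update and so returns the product $U_{k+1}Y_k$ in our notation. Under the hypotheses of Theorem 2, this also tends to $X^*$. Indeed, $U_kV_k$ and $G_k$ have unit columns, so

$$\operatorname{tr}(U_k^TAY_k^T)=\operatorname{tr}\big((U_kV_k)^TG_kD_k\big)\le\operatorname{tr}D_k=\operatorname{tr}(U_{k+1}^TAY_k^T).$$

Thus $f(U_{k+1}Y_k)\le f(X_k)$, and (5) yields

$$\|U_{k+1}Y_k-X_{k+1}\|_\Psi^2=\|Y_k-Y_{k+1}\|_\Psi^2\le f(X_k)-f(X_{k+1})\to0.$$

## 5 Conclusions

We derived the three theorems of Zhang and Zhao from the determinant expansion (3). It expresses the objective and the squared subspace error as averages over sets of $r$ eigenvectors. The leading set is optimal because it has the largest eigenvalue sum. Under a spectral gap and a nondegenerate start, it attracts the iteration because it also has the largest eigenvalue product.

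The weights serve only in the proof and are never computed. Like the original convergence theorem, our analysis assumes exact solves for the $Y$-factor. It does not cover the variant with truncated inner iterations.
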